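# Generic Finiteness for Dirichlet Problems with Bounded Measurable Nonlinearities in Dimension N ≥ 3

Claude

*Autonomous unpublished manuscript*

*We study the Dirichlet problem for $-\Delta u=f(x,u)+h$ on a bounded smooth domain of $\mathbb R^N$, where $f$ is only measurable. If $N\ge3$ and $f$ is bounded, then for almost every $h\in H^{-1}$ the equation has a finite, odd number of solutions, and exactly one once $f$ is multiplied by a small enough constant. Here "almost every" refers to all translates of one Gaussian measure. In every dimension, for subcritical $f$ and almost every $h\in H^{-s}$, $0<s\le1$, local minimizers solve the equation, and each minimax level satisfying the Palais–Smale condition contains a solution. The existence statement fails for $s=0$, and the uniqueness statement fails for $N=1$.*

## 1. INTRODUCTION

This paper is concerned with the problem

$$-\Delta u=f(x,u)+h\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{P}$$

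where $\Omega\subset\mathbb R^N$ is a bounded smooth domain and $f$ is measurable, with no continuity or monotonicity in $u$. The associated energy is only locally Lipschitzian. Chang [6] built a critical point theory for such functionals, and Costa and Gonçalves [7] approached its minimization part through Ekeland's principle. These methods solve the inclusion
$$-\Delta u-h\in[\underline f(x,u),\overline f(x,u)],$$
whose endpoints are the lower and upper limits of $f$ in the second variable.

The inclusion may say very little. Let $f=1_A(u)$, where $A$ and its complement meet every interval in positive measure. The inclusion then reads $0\le-\Delta u-h\le1$, and it has an infinite-dimensional set of solutions for every $h$. The equation itself, on the other hand, may have no solution. It has been solved under conditions on the jumps of $f$ or on its discontinuity set (cf. [1, 2, 8]).

We show that these difficulties are confined to exceptional forcing terms. Our principal result (Theorem 4) includes the following statement.

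*Let $N\ge3$ and let $f$ be bounded and measurable. For almost every $h\in H^{-1}(\Omega)$, problem (P) has a finite, odd number of solutions, and they vary in a $C^1$ manner under small smooth perturbations of $h$.*

For nonlinearities of class $C^1$, such conclusions follow from Smale's theorem [19] and its prevalent version [13]. Here we assume no regularity of $f$ at all.

The mechanism is regularization by noise. Davie [9] proved that an ordinary differential equation with bounded measurable drift is uniquely solvable for almost every Brownian forcing. See [5, 10] for other forcings, including almost every one in the sense of prevalence, and [4] for the heat equation. For elliptic equations with noise, the classical approach uses monotonicity [3]. We know of no earlier finiteness or uniqueness theorem for (P) with a general measurable $f$.

Two obstacles are specific to (P). First, there is no time variable, so a solution depends on the whole forcing at every point. Second, for $h\in H^{-1}$ the formal derivative $f_u(x,u)$ is a distribution of order $-1$, which is the borderline for first-order arguments. We meet the first by revealing the forcing one scale at a time. We meet the second by a cancellation that comes from the symmetry of the Green function.

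Several tools are borrowed. The proof of Theorem 1 adapts Lemmas 3.3 and 3.4 of [9], and freezing a function on dyadic cubes also comes from there. The martingale decomposition is in the spirit of [16], and the scale-dependent splitting of the Green operator is in the spirit of [14]. Deducing differentiability from rapid smooth approximation is a device familiar from [17].

Section 2 defines "almost every" and states two abstract results. Section 3 applies them to (P) and gives two counterexamples. The abstract results are proved in Section 4.

## 2. ABSTRACT FRAMEWORK: MAIN RESULTS

Let $X=H^1_0(\Omega)$, let $G=(-\Delta)^{-1}$, and let $(\nu_n,e_n)$ be the Dirichlet eigenpairs, with $e_1>0$. A *solution* of (P) is a function $u\in X$ such that $f(\cdot,u)$ is measurable and the equation holds in $X^*$. We put $m=100N$ and
$$Y=D(\Delta^m),\qquad \|b\|_Y=\|\Delta^mb\|_{2}.$$

Fix $0<s\le1$ and $\psi\in C_c^\infty((-3,3)^N)$ with $0\le\psi\le1$ and $\psi=1$ on $[-2,2]^N$. The *bumps of level $j$* are those functions $\psi_{j,n}(x)=\psi(2^jx-n)$, $n\in\mathbb Z^N$, whose support lies in $\Omega$. With independent standard Gaussians $\xi_{j,n},\xi'_n$, set

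$$r_j=2^{-j},\quad a_j=j^{-2}r_j^{2-s},\quad w=\sum_{j\ge1}a_j\sum_n\xi_{j,n}\psi_{j,n},\quad \eta=\sum_ne^{-\nu_n}\xi_n'e_n .$$

The $j$th term of $w$ has expected $H^{2-s}$ norm $O(j^{-2})$. Almost surely, $w$ is continuous, $w\in X\cap H^{2-s}(\mathbb R^N)$, and $\eta\in Y$.

We say that a property holds for *almost every* $h\in H^{-s}(\Omega)$ if, for **every** $h_0\in H^{-s}(\Omega)$, it holds almost surely for

$$h=h_0-\Delta w+\eta. \tag{1}$$

This is the test that defines prevalence [12], with a measure that does not depend on $f$. Such sets of $h$ are dense and are stable under translations and countable intersections.

Our first result restores the continuity of the superposition operator.

**THEOREM 1.** *Let $N\ge1$, $0<s\le1$, and let $f:\Omega\times\mathbb R\to\mathbb R$ be measurable. Almost surely the following holds for every $q>1$. The function $f(\cdot,w+v)$ is measurable for all $v\in W^{2,q}(\Omega)$, and*
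$$v_n\rightharpoonup v\text{ in }W^{2,q}(\Omega)\quad\Longrightarrow\quad f(\cdot,w+v_n)\to f(\cdot,w+v)\text{ in measure}.$$

The second turns the equation into a differentiable one.

**THEOREM 2.** *Let $N\ge3$, $s=1$, and let $f$ be bounded and measurable. Almost surely, for each $R_0\in\mathbb N$ there is a compact convex set $\mathcal B\subset Y$ containing $0$, with the following property. For $0\le\lambda\le1$ there are $C^1$ maps $E_\lambda:\mathcal O\to Y$ and $V_\lambda:\mathcal O\to C(\overline\Omega)$ on the open set $\mathcal O=\mathcal B+\{\|b\|_Y<R_0\}$ such that:*

*(i) $E_\lambda(\mathcal O)\subset\mathcal B$, and the operators $DE_\lambda(b)$ are compact and bounded uniformly in $b$ and $\lambda$;*

*(ii) for every $\zeta\in Y$ with $\|\zeta\|_Y<R_0$, the map $V_\lambda$ is a bijection from the solutions $b\in\mathcal O$ of $b=\lambda E_\lambda(b)+\zeta$ onto the solutions $v\in X$ of*
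$$-\Delta v=\lambda f(x,w+v)+\zeta. \tag{2}$$

*Remarks.* (1) Both theorems apply to $f(x,Gh_0(x)+t)$, which is again measurable. This is how the arbitrary $h_0$ in (1) is absorbed.

(2) The proof of Theorem 1 shows that changing $f$ on a null set almost surely changes none of the functions $f(\cdot,w+v)$. We may therefore take $f$ to be Borel. No analogue of the $N$-measurability hypothesis of [7] is needed.

## 3. APPLICATIONS

**APPLICATION 1.** Assume that $f$ is measurable and

$$|f(x,t)|\le C(1+|t|^\sigma),\qquad \sigma\ge1,\quad (N-2)\sigma<N+2. \tag{$f_1$}$$

Put
$$\Psi(u)=\int_\Omega\int_0^{u}f(x,t)\,dt\,dx,\qquad \Phi(u)=\tfrac12\|u\|_X^2-\Psi(u)-\langle h,u\rangle .$$
On bounded subsets of $X$, the generalized gradient $\partial\Psi$ is bounded in $L^q$, where $q=(\sigma+1)/\sigma$ [6]. This space embeds compactly in $X^*$. Chang's condition $(PS)_c$ asks that every sequence with $\Phi(u_n)\to c$ and $\operatorname{dist}(0,\partial\Phi(u_n))\to0$ have a convergent subsequence.

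Let $D$ be a compact metric space, $D_0\subset D$ a closed subset, and $\Gamma$ the set of continuous maps $D\to X$ extending a given continuous $\gamma_0:D_0\to X$. We call $c=\inf_{\gamma\in\Gamma}\max_D\Phi\circ\gamma$ a *minimax level* if it is finite and exceeds $\sup_{D_0}\Phi\circ\gamma_0$. For any locally Lipschitzian functional, such a level carries a Palais–Smale sequence in the above sense [18].

**THEOREM 3.** *Let $N\ge1$, $0<s\le1$, and assume $(f_1)$. For almost every $h\in H^{-s}(\Omega)$:*

*(a) every local minimizer of $\Phi$ solves (P), so that (P) is solvable when $f$ is bounded;*

*(b) every minimax level $c$ at which $(PS)_c$ holds contains a solution of (P).*

*Proof.* By Theorem 1 and Remark 1, for almost every $h$ the map $v\mapsto f(\cdot,Gh+v)$ sends weakly convergent sequences of $W^{2,q}$ to convergent sequences of $L^1$.

(a) A local minimizer satisfies $0\in\partial\Phi(u)$, so $u-Gh\in W^{2,q}$. For $\varphi\in C_c^\infty(\Omega)$,
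$$\Psi(u+t\varphi)-\Psi(u)=\int_0^t\int_\Omega f(x,u+\tau\varphi)\varphi\,dx\,d\tau .$$
The inner integral is continuous in $\tau$, and differentiating at $t=0$ gives the equation. If $f$ is bounded, $\Phi$ is coercive and weakly lower semicontinuous, so it has a minimizer.

(b) By $(PS)_c$ there are $R,\varepsilon>0$ such that $\operatorname{dist}(0,\partial\Phi(u))\ge\varepsilon$ whenever $\|u\|_X\ge R$ and $|\Phi(u)-c|\le\varepsilon$. Let $\chi$ be a smooth cutoff function of $\|u\|_X$, equal to $1$ up to $R+1$ and to $0$ beyond $R+2$. Define
$$\Psi_n(u)=\int_0^1\Psi(u+te_1/n)\,dt,\qquad \Phi_n=\Phi+\chi\,(\Psi-\Psi_n).$$
Then $\Psi_n$ is $C^1$, with $\Psi_n'(u)=\int_0^1f(\cdot,u+te_1/n)\,dt$. Also $\Phi_n\to\Phi$ uniformly, so the corresponding minimax levels $c_n$ tend to $c$.

For large $n$, Palais–Smale sequences of $\Phi_n$ at level $c_n$ eventually lie in the ball of radius $R+2$. There the elements of $\partial\Phi_n(u)$ have the form
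$$-(1+O(1/n))\Delta u-h-\rho,\qquad \rho\in(1-\chi)\partial\Psi(u)+\chi\Psi_n'(u),$$
with $\rho$ bounded in $L^q$. Compactness gives a critical point $u_n$ of $\Phi_n$ at level $c_n$, and then a subsequence $u_n\to u$ in $X$.

Difference quotients of $\Psi_n$ at $u_n$ are averages of difference quotients of $\Psi$ at points close to $u$. Hence $0\in\partial\Phi(u)$. Since $\Phi(u)=c$, we get $\|u\|_X<R$. For large $n$, therefore, $-\Delta u_n=\Psi_n'(u_n)+h$, and $u_n-Gh$ is bounded in $W^{2,q}$. The continuity stated at the outset gives $\Psi'_n(u_n)\to f(\cdot,u)$ in $L^1$. ∎

*Remark.* (3) The restriction $s>0$ is sharp. Let $f(t)=1$ for $t\le0$ and $f(t)=-1$ for $t>0$, and let $u$ solve (P) with $h\in L^2$. Then $\Delta u=0$, and so $|h|=1$, a.e. on $\{u=0\}$. Testing with approximations of $\operatorname{sign}u$ gives $|\{u\ne0\}|\le\int_{\{u\neq0\}}|h|$. Thus there is no solution when $\|h\|_2<|\Omega|^{1/2}$.

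**APPLICATION 2.** We now take $f$ bounded, as in [7, Theorem 7].

**THEOREM 4.** *Let $N\ge3$ and let $f$ be bounded and measurable. For almost every $h\in H^{-1}(\Omega)$:*

*(a) problem (P) has a finite, odd number of solutions $u_1,\dots,u_p$;*

*(b) for $\zeta$ near $0$ in $Y$, the solutions with forcing $h+\zeta$ are exactly $u_i+z_i(\zeta)$, $1\le i\le p$, where $z_i$ is a $C^1$ map into $C(\overline\Omega)$ and $z_i(0)=0$;*

*(c) there is $\lambda_0=\lambda_0(f,h)>0$ such that (P), with $f$ replaced by $\lambda f$, has exactly one solution for each $0\le\lambda\le\lambda_0$.*

*Proof.* Write $h$ as in (1) and $u=Gh_0+w+v$. By Remark 1 the problem becomes (2) with $\zeta=\eta$. Fix $w$ for which Theorem 2 holds, and consider $\|\eta\|_Y<R_0$. For small $\lambda$, the map $\lambda E_\lambda+\eta$ is a contraction of $\mathcal O$ into its compact convex subset $\eta+\mathcal B$. This proves (c).

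Let $E=E_1$. We claim that $\eta$ is almost surely a regular value of $I-E$. Given $b_0\in\mathcal O$, choose a finite-rank spectral projection $\Pi$ with $\|(I-\Pi)DE(b_0)\|<1$. Then $\Theta=I-(I-\Pi)E$ is a diffeomorphism near $b_0$, and
$$(I-E)\circ\Theta^{-1}=I-\Pi E\circ\Theta^{-1}$$
preserves every affine space parallel to $\Pi Y$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, its critical values meet each such space in a null set. The variable $\Pi\eta$ has a density and is independent of $(I-\Pi)\eta$. A countable covering of $\mathcal O$ now proves the claim.

For a regular value $\eta$, the fixed points of $E+\eta$ form a compact discrete set, and each has index $\pm1$. The indices sum to $1$, because the convex set $\mathcal O$ is mapped into a compact convex subset of itself. This gives (a). The inverse function theorem and the compactness of $\mathcal B$ give (b).

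Finally, the construction in Section 4 depends measurably on the coefficients of $w$. The exceptional set is thus a projection of a Borel set, and Fubini's theorem applies. ∎

Some restriction on the dimension is necessary, whichever measure is used.

**PROPOSITION 5.** *Let $\Omega=(0,1)$ and let $\mu$ be a Borel probability measure on $H^{-1}(\Omega)$. There is a bounded Carathéodory function $f$ for which conclusion (c) fails on a set of positive $\mu$-measure.*

*Proof.* The Dirichlet problem $-z''=20\sin z$ has total degree $1$, while $z=0$ has index $-1$. Hence it keeps at least two solutions under any compact perturbation that is small in $X^*$ on a certain ball of $X$. Fix $\varepsilon>0$, small in terms of this property.

We construct $f=\sum_n\varepsilon_n\sin(k_nt+\vartheta_n(x))$ inductively. Let $f_{n-1}$ be the sum of the first $n-1$ terms. Choose $\lambda_n\le1/n$ with $\lambda_n\operatorname{Lip}_tf_{n-1}\le\varepsilon$, and let $u_0$ be the unique solution for $\lambda_nf_{n-1}$ and $h$. Choose $\varepsilon_n=2^{-n}\varepsilon/\max(1,k_1,\dots,k_{n-1})$.

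Divide $(0,1)$ into $p$ equal intervals. On them let $\vartheta_n$ take independent uniform values in $[0,2\pi)$, and put $k_n=\sqrt p/(\lambda_n\varepsilon_n)$. With $u=u_0+z/k_n$, the equation for $\lambda_nf$ becomes
$$-z''=\operatorname{Im}(e^{iz}\beta')+O(\varepsilon|z|+\varepsilon),\qquad \beta(x)=\sqrt p\int_0^xe^{i(k_nu_0+\vartheta_n)}.$$

On each interval $I$, the oscillation of $k_nu_0$ is at most $\|u_0'\|_{L^2(I)}/(\lambda_n\varepsilon_n)$. This tends to $0$ uniformly as $p\to\infty$. The increments of $\beta$ are therefore independent and rotation invariant, of modulus $(1+o(1))p^{-1/2}$, and $\beta$ converges in law to a planar Brownian motion. So the event $\sup|\beta(x)-20x|<\varepsilon$ has lower limiting probability at least $2\pi_0>0$, with $\pi_0$ independent of $n$ and $h$.

On this event, integration by parts gives
$$\|e^{iz}(\beta'-20)\|_{X^*}\le C\varepsilon(1+\|z\|_X),$$
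so there are at least two solutions. By Fatou's lemma and Fubini's theorem, we can fix $p$ and $\vartheta_n$ so that the event holds on a set $A_n$ of forcing terms with $\mu(A_n)\ge\pi_0$. Then $\mu(\limsup A_n)\ge\pi_0$. ∎

*Remark.* (4) We do not know whether Theorem 4 holds for $N=2$, or in $H^{-s}$ with $0<s<1$.

## 4. PROOFS OF MAIN ABSTRACT RESULTS

Both proofs rest on one decomposition of the nonlinearity. Let $\mathcal F_j$ be generated by the coefficients of levels at most $j$, and let $w_j$ be the corresponding partial sum of $w$. Put $\Omega_0=\emptyset$ and
$$\Omega_j=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>4\sqrt N r_j\}.$$
For $x\in\Omega_j$, some bump of level $j$ equals $1$ on $B(x,r_j)$. For bounded Borel $f$, define
$$g_j(x,t)=1_{\Omega_j}(x)\,\mathbb E[f(x,w(x)+t)\mid\mathcal F_j],\qquad d_j=g_j-g_{j-1}.$$
On $\Omega_j$, the function $g_j(x,\cdot)$ is the convolution of $f(x,w_j(x)+\cdot)$ with a Gaussian of variance at least $a_{j+1}^2$. We write $d_j^{(n)}(v)$ for $x\mapsto\partial_t^nd_j(x,v(x))$. Then

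$$|d_j^{(n)}|\le C_na_{j+1}^{-n},\qquad \mathbb E[d_j(x,t)\mid\mathcal F_{j-1}]=0\quad(x\in\Omega_{j-1}). \tag{3}$$

All cubes $Q$ are dyadic, of side $L\le1$. Functions are extended by zero outside $\Omega$, and $\phi_Q$ denotes the mean over $Q$. The *layer* $\Omega\setminus\Omega_{j-1}$ occupies at most a fraction $Cr_j/L$ of $Q$.

Let $K_R$ be the compact convex set of those $v\in C^1(\overline\Omega)$ with $\|v\|_{C^1}\le R$ whose gradient has modulus of continuity $R\,t\log^2(e+1/t)$. On $Q\cap\Omega$, such a $v$ is within $CRL^2\log^2(e+1/L)$ of its affine Taylor polynomial at any point of $Q\cap\Omega$.

**LEMMA 6.** *Let $|\Xi(x)|\le1$. Suppose that $\Xi(x)$ depends only on $\mathcal F_i$ and on the coefficients of bumps meeting $B(x,r_i)$. For deterministic $\kappa\in L^2(\Omega)$,*
$$\mathbb P\Big(\Big|\int\kappa\,(\Xi-\mathbb E[\Xi\mid\mathcal F_i])\Big|>t\,r_i^{N/2}\|\kappa\|_2\Big)\le Ce^{-t^2/C}.$$

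*Proof.* Sort the cubes of side $r_i$ into $7^N$ classes by their position modulo $7$. Given $\mathcal F_i$, the integrals over the cubes of one class are independent. Each is bounded by $2r_i^{N/2}\|\kappa\|_{L^2(Q)}$. Apply Hoeffding's inequality. ∎

Consider a list of at most $e^H$ pairs $(\kappa,\bar v)$, with $\kappa$ deterministic and $\bar v$ measurable with respect to $\mathcal F_{j-1}$. By (3) and Lemma 6, outside an event of probability $2^{-j}$ all of them satisfy

$$\Big|\int_{\Omega_{j-1}}\kappa\,d_j^{(n)}(\bar v)\Big|\le C\sqrt{H+j}\;a_{j+1}^{-n}\,r_j^{N/2}\|\kappa\|_2. \tag{4}$$

A bounded finite-dimensional parameter, such as an affine function, can be replaced by a grid whose mesh is a high power of $r_j$. This adds only $O(j)$ to $H$, and we do it without further comment.

*Proof of Theorem 1.* First take a bounded Borel function in place of $f$. Use cubes of side $L\simeq r_j^\gamma$, where $1-s/2<\gamma<1$. On each cube, replace $v\in K_R$ by a Taylor polynomial and apply (4). Outside an event of probability $2^{-j}$,

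$$\sup_{v\in K_R}\Big|\int d_j(v)\Big|\le Cj^2L^2a_{j+1}^{-1}+C\sqrt j\,(r_j/L)^{N/2}+Cr_j\le Cr_j^c. \tag{5}$$

Here $c\in(0,1)$, and $C$ depends on the function only through its bound.

Now let $f$ be measurable. Lusin's theorem gives open sets $U_i\subset\Omega\times\mathbb R$ with $|U_i|\le2^{-i}a_{i+1}$, and continuous functions $f_i$ equal to $f$ outside $U_i$. Let $g_j^i$ be the functions $g_j$ built from $1_{U_i}$. The Gaussian density bound gives $\int g_i^i(v)\le2^{-i}$ for every $v$. By (5) and the Borel–Cantelli lemma, almost surely, for each $R$ and all large $i$,

$$\int g_j^i(v)\le Cr_i^c\qquad(j\ge i,\ v\in K_R). \tag{6}$$

Since $U_i$ is open, $1_{U_i}(x,w+v)\le\liminf_jg_j^i(x,v)$ at every point. Fatou's lemma yields
$$\sup_{v\in K_R}|\{x:(x,w(x)+v(x))\in U_i\}|\to0\qquad(i\to\infty).$$

Each member of a bounded subset of $W^{2,q}$ agrees, outside a set of measure $\varepsilon$, with a member of $K_R$, where $R$ depends only on $\varepsilon$ and the bound. This is the usual truncation by maximal functions and Whitney's extension theorem. The last limit therefore holds uniformly on bounded subsets of $W^{2,q}$. The conclusion is true for each $f_i$, and hence for $f$. ∎

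For bounded $f$, take the $f_i$ with the same bound. Comparison with $f_i$ and (6) then show that, almost surely,

$$g_j(v)\to g_\infty(v):=f(\cdot,w+v)\quad\text{in }L^1,\text{ for all }v\in\textstyle\bigcup_RK_R. \tag{7}$$

From now on $N\ge3$, $s=1$, and $f$ is bounded. We write $A\lesssim_jB$ for $A\le Cj^CB$. The constant may be random and may depend on $R$, but not on $j$, $\lambda$, the cube or the function $v$. In particular $a_{j+1}^{-1}\lesssim_jr_j^{-1}$. The Borel–Cantelli lemma lets us use (4) for all $j$, finitely many exceptions being absorbed in $C$.

We use the standard bounds for the Green function and the Dirichlet heat kernel (cf. [11] and [15, Ch. IV]; the case $i=2$ follows from Schauder estimates):
$$|\nabla_x^iG(x,y)|\le C|x-y|^{2-N-i}\quad(i\le2),$$
$$|\nabla_x^iG(x,y)|\le C\operatorname{dist}(y,\partial\Omega)\,|x-y|^{1-N-i}\quad(i\le1),$$
$$p_t(x,y)+\sqrt t\,|\nabla p_t(x,y)|\le Ct^{-N/2}e^{-|x-y|^2/(Ct)}\quad(t\le1).$$
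In particular, $\nabla G\phi$ has modulus of continuity $C\|\phi\|_\infty\,t\log(e+1/t)$. For $0<\ell\le1$, put
$$S(\ell)=e^{\ell^2\Delta},\qquad T(\ell)=G(I-S(\ell))=\int_0^{\ell^2}e^{t\Delta}dt,$$
$$\|\phi\|_{k,\ell}=r_k\|\phi\|_\infty+\sup_{Q:\,L\le\ell}L\,|\phi_Q|.$$

**LEMMA 7.** *Let $0<\theta\le1$.*

*(a) Suppose that $\ell\le r_k^{1-\theta}$ and $\|\partial_tH(\cdot,t)\|_{k,\ell}\le A$ for $|t|\le\|z\|_\infty$. Then*
$$\|H(\cdot,z)-H(\cdot,0)\|_{k,\ell}\le CkA\|z\|_{C^\theta}.$$

*(b) For every $\ell\le1$,*
$$\ell\|S(\ell)\phi\|_\infty+\ell^{2m+1}\|S(\ell)\phi\|_Y\le Ck\|\phi\|_{k,\ell},\qquad \|T(\ell)\phi\|_{C^\theta}\le Ck^2\ell^{1-\theta}\|\phi\|_{k,\ell}.$$

*Proof.* (a) Only cubes with $r_k<L\le\ell$ need attention. Replace $z$ on $Q$ by one of its values. Then do the same on each child of $Q$, and continue down to side $r_k$. The first step contributes at most $A\sup_Q|z|/L$ to the mean. The step at side $L'$ contributes at most $CA[z]_{\theta,Q}L'^{\theta-1}$, and the final remainder obeys this bound with $L'=r_k$. Thus

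$$|(H(\cdot,z)-H(\cdot,0))_Q|\le CA\big(\sup_Q|z|/L+k\,r_k^{\theta-1}[z]_{\theta,Q}\big), \tag{8}$$

which proves (a).

(b) Apply (8) with $H(y,\tau)=\tau\phi(y)$, $z=p_t(x,\cdot)$ and exponent $1$, on cubes of side in $(\sqrt t/2,\sqrt t]$. Summing over the cubes, and using the trivial bound when $\sqrt t\le 2r_k$, we get
$$\|e^{t\Delta}\phi\|_\infty\le Ck\|\phi\|_{k,\ell}/\max(\sqrt t,r_k)\qquad(t\le\ell^2).$$
The bounds on $S(\ell)$ follow by the semigroup property. Next use $\|\nabla e^{t\Delta}\phi\|_\infty\le Ct^{-1/2}\|e^{t\Delta/2}\phi\|_\infty$ and integrate in $t$. This bounds $T(\ell)\phi$ in $L^\infty$ and in $C^1$, and interpolation finishes the proof. ∎

In the next three proofs, $r=r_j$. The first estimate holds on all of $K_R$.

**LEMMA 8.** *Almost surely, for all $R,n$, all $v\in K_R$ and all $\ell\le1$,*
$$\|d_j^{(n)}(v)\|_{j,\ell}\lesssim_jr_j^{-n}(r_j+\ell\,r_j^{3/4}).$$

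*Proof.* The layer contributes $\lesssim_jr^{1-n}$, so we consider $d=1_{\Omega_{j-1}}d_j^{(n)}$. Let $A$ be affine with bounded coefficients, and let $B$ be affine with $|B|\le1$ on a cube $Q$ of side $L\ge r$. By (4), uniformly in $A$, $B$ and $Q$,
$$|d(A)_Q|+r\,|(B\,d'(A))_Q|\lesssim_jr^{-n}(r/L)^{3/2}.$$

Replace $v$ by Taylor polynomials on $Q$ and on its descendants, down to side $r$. At side $L'$, consecutive polynomials differ by $\lesssim_jL'^2$. Hence
$$r^n|d(v)_Q|\lesssim_j(r/L)^{3/2}+\sum_{r\le L'\le L}\frac{L'^2}{r}\Big(\frac r{L'}\Big)^{3/2}\lesssim_j(r/L)^{3/2}+(rL)^{1/2}.$$
For $L\le r^{1/2}$, the right side is at most $r/L+r^{3/4}$. For $L\simeq r^{1/2}$ it is $O(r^{3/4})$, and larger cubes inherit that bound by subdivision. ∎

The term $\ell r_j^{3/4}$ is too large for our purpose. It disappears when $v$ solves an equation, because $v$ is then nearly determined before level $j$ is revealed.

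Let $W_j$ be the span of the $e_n$ with $\nu_n\le j^2r_j^{-1/2}$. Weyl's bound gives $\dim W_j\lesssim_jr_j^{-N/4}$. Since $D(\Delta^N)\subset L^\infty$,

$$\operatorname{dist}_\infty(S(\ell)\phi,W_j)\le Cr_j^4\|\phi\|_\infty\ \ (\ell\ge r_j^{1/4}),\qquad \operatorname{dist}_\infty(b,W_j)\le Cr_j^3\|b\|_Y. \tag{9}$$

**LEMMA 9.** *Almost surely the following holds. Let $j\le J\le\infty$ and $0\le\lambda\le1$. Let $v\in K_R$ satisfy $v=G(\lambda g_J(v)+b)$, with $\operatorname{dist}_\infty(b,W_j)\le r_j^2$. Then*
$$\|d_j^{(n)}(v+t)\|_{j,1}\lesssim_jr_j^{1-n}\qquad(n=1,2;\ |t|\le3R).$$

*Proof.* Put $\ell=r^{1/4}$ and $T=T(\ell)$. The function
$$y=v-\lambda Tg_J(v)=G(b+\lambda S(\ell)g_J(v))$$
lies in a fixed $K_{R'}$. By (9), it is within $Cr^2$ of $W_j$ in $C^1$. The deterministic set of all pairs $(y,\lambda)$ with these two properties has a $Cr^2$-net in $C^1\times[0,1]$ of cardinality $e^H$, where $H\lesssim_jr^{-N/4}$.

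For each point $(\bar y,\bar\lambda)$ of the net, Schauder's theorem and measurable selection give an $\mathcal F_{j-1}$-measurable solution of
$$\bar v=\bar y+\bar\lambda Tg_{j-1}(\bar v).$$
These functions lie in a fixed $K_{R''}$. For $n\le3$, $|t|\le4R$ and $L\ge\ell$, estimate (4) yields
$$r^n|d_j^{(n)}(\bar v+t)_Q|\lesssim_j(r^{3/4}/L)^{N/2}+r/L\le2r/L.$$
The last inequality uses $N\ge3$ and $L\ge r^{1/4}$. Lemma 8 covers the cubes with $L\le\ell$. Therefore

$$\|d_j^{(n)}(\bar v+t)\|_{j,1}\lesssim_jr^{1-n}. \tag{10}$$

Take the net point closest to $(y,\lambda)$ and put $z=v-\bar v$. Up to an error $O(r^2)$ in $C^1$,
$$z=\lambda\sum_{k<j}T[d_k(v)-d_k(\bar v)]+\lambda\sum_{j\le k\le J}Td_k(v).$$
For $k<j$ we have $\ell\le r_k^{1/4}$, so Lemmas 8 and 7(a) give $\|d_k(v)-d_k(\bar v)\|_{k,\ell}\lesssim_k\|z\|_{C^{3/4}}$. By Lemmas 8 and 7(b), the second sum is $\lesssim_jr+\ell r^{3/4}=2r$ in $C^1$. Consequently
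$$\|z\|_{C^\theta}\lesssim_j\ell^{1-\theta}\|z\|_{C^{3/4}}+r\qquad(\theta=3/4,\ 1).$$

For large $j$, the case $\theta=3/4$ gives $\|z\|_{C^{3/4}}\lesssim_jr$. The case $\theta=1$ then gives $\|z\|_{C^1}\lesssim_jr$. Now (10) and Lemma 7(a), with exponent $1$ and cubes of all sizes, prove the assertion. ∎

Next comes the second-order cancellation. Let $\rho=r_j^{14/15}$. Let $G^\rho$ be the operator with symmetric kernel $G(x,y)\chi(|x-y|/\rho)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

**LEMMA 10.** *Almost surely, for $v\in K_R$, $Z=G^\rho d_j(v)$, $k\le j$ and $0\le\lambda\le1$,*
$$\|d_k(v+\lambda Z)-d_k(v)\|_{j,1}\lesssim_jr_j^{31/30}.$$

*Proof.* We have $|Z|\le C\rho^2$, so the Taylor remainder is $\lesssim_jr^{-2}\rho^4=r^{26/15}$. It remains to treat $q=d_k'(v)Z$, which satisfies $|q|\lesssim_jr^{13/15}$.

It suffices to prove $|q_Q|\lesssim_jr^{31/30}$ for cubes of side $L\simeq r^{2/3}$ lying in $\Omega$ at distance at least $L$ from $\partial\Omega$. Indeed, smaller cubes and the remaining boundary strip add only $CL\|q\|_\infty$ to the norm.

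On the $\rho$-neighborhood of $Q$, replace $v$ by an affine function $A$. This changes $q$ by $\lesssim_jr^{-2}\rho^2L^2\simeq r^{6/5}$. Let $i=\lceil5j/6\rceil$. For large $j$ we have $i<j$ and $\rho\le r_i$, and the neighborhood lies in $\Omega_i$. By Lemma 6, uniformly in $A$,
$$|q_Q-\mathbb E[q_Q\mid\mathcal F_{i-1}]|\lesssim_jr^{13/15}(r_i/L)^{3/2}\simeq r^{67/60}.$$
If $k<j$, the conditional mean vanishes by (3).

If $k=j$, put
$$\beta(x,y)=\mathbb E[d_j'(A)(x)\,d_j(A)(y)\mid\mathcal F_{i-1}].$$
When $|x-y|\le\rho$, some bump of level $i$ equals $1$ at both points. Let $\xi$ be its coefficient. Then $\partial_\xi d_j=a_id_j'$ at $x$ and at $y$. Gaussian integration by parts gives
$$\beta(x,y)+\beta(y,x)=a_i^{-1}\,\mathbb E[\xi\,d_j(A)(x)\,d_j(A)(y)\mid\mathcal F_{i-1}]=O(a_i^{-1}).$$

The conditional mean of $q_Q$ is $|Q|^{-1}\int_Q\int G^\rho(x,y)\beta(x,y)\,dy\,dx$. By the symmetry of $G^\rho$, the part with $y\in Q$ is $\lesssim_j\rho^2/r_i\simeq r^{31/30}$. The part with $y\notin Q$ is $\lesssim_jr^{13/15}\rho/L\simeq r^{17/15}$. ∎

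*Proof of Theorem 2.* Put
$$\delta=\frac1{240(m+1)},\qquad \theta=1-\delta,\qquad \ell_k=\min(\ell_0,r_k^\delta),$$
and write $S_k=S(\ell_k)$, $T_k=T(\ell_k)$. The dyadic number $\ell_0\le1$ will be fixed in Step 2. It has countably many possible values, so almost sure statements can be made for all of them at once.

*Step 1: a change of unknown.* For bounded $\phi$, we have $\|T_k\phi\|_{C^1}\le C\ell_k\|\phi\|_\infty$. Moreover, $\nabla T_k\phi$ has modulus of continuity $C\|\phi\|_\infty\min\{\ell_k,\,t\log(e+1/t)\}$. Summing in $k$, we see that the functions

$$\sum_{k\le J}T_kd_k(v)\qquad\text{and}\qquad G\sum_{k\le J}S_kd_k(v)=Gg_J(v)-\sum_{k\le J}T_kd_k(v) \tag{11}$$

lie in a set $K_C$ that is independent of $v$, $J$ and $\ell_0$. Fix $R$ large in terms of this constant, $\sup|f|$ and $R_0$.

By Lemmas 8 and 7(b), the series $\sum_kS_kd_k(v)$ converges in $Y$, uniformly for $v\in K_R$. Its sums therefore form a compact set. Let $\mathcal B$ be the closed convex hull of this set and $0$, and put $\mathcal O'=\mathcal B+\{\|b\|_Y<R_0+1\}$. For $J\le\infty$, consider the equation

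$$v=Gb+\lambda\sum_{k\le J}T_kd_k(v). \tag{12}$$

By Schauder's theorem it has a solution for every $b\in Y$. By (11), all its solutions lie in $K_R$ when $b\in\mathcal O'$.

*Step 2: stability.* We claim that any solution of (12) with $b\in\mathcal O'$ satisfies

$$\|d_k^{(n)}(v+t)\|_{k,\ell_k}\lesssim_kr_k^{1-n}\qquad(k\le J;\ n=1,2;\ |t|\le3R), \tag{13}$$

with a constant independent of $\ell_0$. If $\ell_0\le r_k^{1/4}$, this follows from Lemma 8.

Suppose instead that $\ell_0>r_k^{1/4}$. Using (7) when $J=\infty$, write
$$v=G(\lambda g_J(v)+b^*),\qquad b^*=b-\lambda\sum_{i\le J}S_id_i(v).$$
For $i\le k/(4\delta)$ we have $\ell_i\ge r_k^{1/4}$, so (9) applies to $S_id_i(v)$. For larger $i$ we have $\ell_i=r_i^\delta$, and Lemmas 8 and 7(b) give $\|S_id_i(v)\|_\infty\lesssim_ir_i^{3/4}$. The same estimates hold for the generators of $\mathcal B$ and pass to their closed convex hull. Hence $\operatorname{dist}_\infty(b^*,W_k)\le Cr_k^3$, with $C$ independent of $\ell_0$. Lemma 9 now proves (13) for large $k$, and the remaining $k$ are trivial.

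Let $\tilde v\in C^\theta$ be any function with $\|\tilde v\|_\infty\le2R$. By (13) and Lemma 7(a),

$$\|d_k(\tilde v)-d_k(v)\|_{k,\ell_k}\lesssim_k\|\tilde v-v\|_{C^\theta}. \tag{14}$$

By Lemma 7(b),
$$\sum_{k\le J}\|T_k[d_k(\tilde v)-d_k(v)]\|_{C^\theta}\le C\sum_kk^C\ell_k^\delta\;\|\tilde v-v\|_{C^\theta}.$$
Fix $\ell_0$ so that the coefficient on the right is at most $\frac12$. From here on, constants may depend on $\ell_0$. We obtain

$$\|\tilde v-v\|_{C^\theta}\le2\Big\|\tilde v-Gb-\lambda\sum_{k\le J}T_kd_k(\tilde v)\Big\|_{C^\theta}. \tag{15}$$

In particular, (12) has a unique solution $v_J(b)$.

For finite $j$, the implicit function theorem shows that $v_j:\mathcal O'\to C^\theta$ is smooth. Put
$$E^j(b)=\sum_{k\le j}S_kd_k(v_j(b)).$$
Its derivative is compact. Differentiate (12) twice, and use (13) together with the product estimate contained in Lemma 7(a). Since $(2m+2)\delta=1/120$, we find

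$$\|Dv_j\|\le C,\qquad \|D^2v_j\|\lesssim_jr_j^{-1},\qquad \|D^2E^j\|\lesssim_jr_j^{-1-1/120}. \tag{16}$$

*Step 3: the effect of one more level.* Let $j$ be large, $r=r_j$, $v=v_{j-1}(b)$ and $Z=G^\rho d_j(v)$. We claim that

$$\|Gd_j(v)-Z\|_{C^1}\lesssim_jr^{41/40}. \tag{17}$$

The set $\mathcal O'$ lies in the ball of radius $j$ in $Y$. Truncating eigenfunction expansions, we see that this ball, times $[0,1]$, has an $r^3$-net in $L^\infty\times[0,1]$ of cardinality $e^H$, with
$$H\lesssim_jr^{-3N/(2m-2N)}\le r^{-1/60}.$$
For each net point choose an $\mathcal F_{j-1}$-measurable solution $\bar v$ of (12) with $J=j-1$. By (15), one of these is within $Cr^3$ of $v$. For it, $|d_j(v)-d_j(\bar v)|\lesssim_jr^2$.

The kernel $\kappa_x(y)=\nabla_x(G-G^\rho)(x,y)$ vanishes for $|x-y|<\rho/2$. The Green function bounds give
$$\|\kappa_x\|_1\le C,\qquad \|\kappa_x\|_2\le C\rho^{1-N/2},\qquad \int_{\Omega\setminus\Omega_{j-1}}|\kappa_x|\le Cr^2/\rho .$$
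Also $\kappa_x$ is Lipschitzian in $x$ with constant $C\rho^{-N}$, so $x$ may be restricted to a grid. By (4),
$$\Big|\int\kappa_x\,d_j(\bar v)\Big|\lesssim_jr^{-1/120}\,r\,(r/\rho)^{N/2-1}+r^2/\rho\lesssim_jr^{41/40}.$$
As $Gd_j(v)-Z$ vanishes on $\partial\Omega$, this proves (17). In particular, $\|Gd_j(v)\|_\infty\lesssim_jr^{41/40}$.

Now put $\tilde v=v+\lambda Z$. Its residual in (12), for $J=j$, is
$$\lambda\big(Z-Gd_j(v)+S_jGd_j(v)\big)-\lambda\sum_{k\le j}T_k[d_k(\tilde v)-d_k(v)].$$
By (17) and Lemmas 10 and 7(b), this is $\lesssim_jr^{41/40-\delta}$ in $C^1$. So (15) gives $\|v_j-\tilde v\|_{C^\theta}\lesssim_jr^{41/40-\delta}$. Furthermore,
$$E^j-E^{j-1}=-\Delta S_jGd_j(v)+\sum_{k\le j}S_k[d_k(\tilde v)-d_k(v)]+\sum_{k\le j}S_k[d_k(v_j)-d_k(\tilde v)].$$
Estimate the three terms by (17), Lemma 10 and (14), respectively, using Lemma 7(b) for the last two. Each is $\lesssim_jr^{41/40-(2m+2)\delta}$ in $Y$. Thus, uniformly on $\mathcal O'$ and in $\lambda$,

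$$\|E^j-E^{j-1}\|_Y+\|v_j-v_{j-1}\|_\infty\lesssim_jr_j^{1+1/60}. \tag{18}$$

*Step 4: passage to the limit.* For a $C^2$ map $F$ on $\mathcal O'$ and $0<\tau<1$, Taylor's formula gives
$$\sup_{\mathcal O}\|DF\|\le2\tau^{-1}\sup_{\mathcal O'}\|F\|+\tau\sup_{\mathcal O'}\|D^2F\|.$$
Apply this to the two differences in (18), with $\tau=r_j^{1+1/80}$. By (16), their derivatives are $\lesssim_jr_j^{1/240}$, which is summable in $j$.

Hence $E^j$ and $v_j$ converge in $C^1$ on $\mathcal O$, uniformly in $\lambda$, with values in $Y$ and $C(\overline\Omega)$ respectively. Their limits are
$$V_\lambda=v_\infty,\qquad E_\lambda(b)=\sum_kS_kd_k(v_\infty(b))\in\mathcal B.$$
A norm limit of compact operators is compact, so (i) follows.

Finally, let $v$ solve (2). Then $v\in K_R$, and
$$b=\zeta+\lambda\sum_kS_kd_k(v)$$
belongs to $\mathcal O$. By (7) and (11), $v$ solves (12) with $J=\infty$. Therefore $v=V_\lambda(b)$ and $b=\lambda E_\lambda(b)+\zeta$. Conversely, if $b$ satisfies this last equation, the same identities show that $V_\lambda(b)$ solves (2). The displayed formula recovers $b$ from $v$, which proves (ii). ∎
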